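# The Exact Price of Heavy Tails in Uniform Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the means of all functions in an arbitrary class, assuming only that their variances are at most $\sigma^2$. For Gaussian data, the empirical means of $n$ samples have error at most $D+\sigma\sqrt{2\log(1/\delta)/n}$ with probability $1-\delta$, where $D$ is their expected worst error. Under heavy tails, this bound was known to be attainable up to unspecified constants. We determine the best guarantee in these parameters exactly to first order, for every ratio of the two terms. It exceeds the Gaussian bound by at most 11%, and it does exceed it when the terms are comparable. We then consider the mean of a random vector in an arbitrary norm. When the deviation term dominates, a Kullback–Leibler reweighting of the sample attains the Gaussian constant. When $D$ dominates, the best guarantee is exactly $2D$. The upper bounds rest on a deviation inequality for $\mathrm{KL}_{\inf}$-type statistics with infinitely many constraints.

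## 1 Introduction

A statistician receives $n$ independent samples from an unknown distribution $P$, together with a class $\mathcal F$ of real functions. She must estimate the mean $Pf$ of every $f\in\mathcal F$, and all her estimates must be accurate at once with probability $1-\delta$. The functions may be the losses of predictors, the importance-weighted rewards of bandit policies, or the linear functionals that define a norm.

Write $P_nf$ for the empirical mean. Suppose that every $f$ has variance at most $\sigma^2$ and that $\mathbb E\sup_f|P_nf-Pf|\le D$. If the functions are jointly Gaussian, Gaussian concentration (see Boucheron et al., 2013) gives, with probability $1-\delta$,

$$\sup_{f}|P_nf-Pf|\le D+\sqrt2\,s,\qquad s:=\sigma\sqrt{\log(1/\delta)/n}.\tag{1}$$

Under heavy tails the empirical mean can violate (1) badly, and a large literature asks how much of (1) other estimators can recover.

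For one function, Catoni (2012) attained the constant $\sqrt2$, and Lee and Valiant (2022a) did so without knowing $\sigma$. Van Parys and Zwart (2026) find sharp scalar constants under other moment conditions. In their work on heavy-tailed bandits, Agrawal, Juneja and Koolen (2021) built confidence bounds from $\mathrm{KL}_{\inf}$, the divergence from the empirical distribution to a moment class. They matched the regret lower bound exactly and argued that these confidence bounds dominate those based on truncation. Their analysis concerns one mean and two constraints, and its overhead grows with the number of constraints.

For many means, the order of (1) is attainable. See Lugosi and Mendelson (2019a,b), Minsker (2018) and Oliveira and Resende (2023), and see Brownlees et al. (2015), Bartl and Mendelson (2025) and Aden-Ali et al. (2026) for other complexity measures and particular norms. These results leave the constants unspecified. To our knowledge, sharp constants have been studied only for the Euclidean ball (Catoni and Giulini, 2017; Lee and Valiant, 2022b; Gupta et al., 2024).

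We determine the sharp guarantee for arbitrary classes. It is an explicit function $\Gamma(D,s)$, with

$$D+\sqrt2\,s<\Gamma(D,s)\le1.11\,(D+\sqrt2\,s)\qquad(D,s>0).$$

An estimator of Catoni's type attains $\Gamma$, with a finite-sample bound, and no estimator improves on it to first order.

When the target is the mean of a random vector, the estimates of all linear functionals must come from one point of the space. This requirement costs nothing when the deviation term dominates. When $D$ dominates, it costs exactly a factor of two. The best first-order guarantees are as follows.

| | $D\ll s$ | $D\asymp s$ | $D\gg s$ |
|---|---|---|---|
| Every function class | $\sqrt2\,s$ | $\Gamma(D,s)$ | $D$ |
| Every norm | $\sqrt2\,s$ | open, at most $2\Gamma(D,s)$ | $2D$ |

Our starting point is the dual form of $\mathrm{KL}_{\inf}$ used by Agrawal et al. (2021), a supremum of sums $\sum_i\log(1+h(X_i))$. We control such suprema over infinite-dimensional families by an expected supremum, with no loss in the constant.

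**Roadmap:** Section 2 sets up the problem and states the lower bounds. Section 3 presents the estimators, their guarantees and their analysis, and compares them with earlier bounds. Section 4 concludes. Appendix A proves the deviation inequality, and Appendix B proves the lower bounds.

## 2 Background and the lower bounds

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $\mathcal X$. Let $\mathcal F$ be a countable class of measurable real functions. For $\sigma,D>0$, define

$$\mathcal L(\sigma,D)=\Big\{P:\ \sup_{f\in\mathcal F}\operatorname{Var}_P(f)\le\sigma^2,\quad \mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\le D\Big\}.$$

Let $R=R(n,\delta,\sigma,D)$ be the infimum of all $\rho$ such that, for every $(\mathcal X,\mathcal F)$, some estimator $\hat m$ satisfies

$$\mathbb P\Big(\sup_f|\hat m(f)-Pf|>\rho\Big)\le\delta\qquad\text{for all }P\in\mathcal L(\sigma,D).$$

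Define $R^{\rm vec}$ in the same way, with the following changes. The space $\mathcal X$ ranges over finite-dimensional normed spaces, and $\mathcal F$ is a countable dense subset of the dual unit ball. The estimator is a point $\hat\mu\in\mathcal X$, and its error is $\|\hat\mu-\mu\|$, where $\mu=\mathbb EX_1$.

Call a sequence of parameters $(n,\delta,\sigma,D)$ *regular* if

$$\delta\to0,\qquad \log(1/\delta)/n\to0,\qquad D\ge\sigma/\sqrt n.$$

The last condition ensures that a single function of variance $\sigma^2$ is allowed. The ratio $D/s$ is otherwise unrestricted.

For $z\ge0$, put

$$H(z)=H_{\lambda,\kappa}(z)=\min_{0\le u\le z}\{u+\kappa u^2+\lambda(z-u)\}.$$

If $\lambda\ge1$, then $H'(z)=\min\{1+2\kappa z,\lambda\}$. Call $(\lambda,\kappa)$ *admissible* if $\lambda\ge1$, $\kappa\ge1/2$, and

$$(1+H(z))(1-z+\kappa z^2)\ge1\qquad\text{for all }z\ge0.\tag{2}$$

Finally, define

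$$\Gamma(D,s)=\min\big\{\lambda D+2\sqrt\kappa\,s:\ (\lambda,\kappa)\text{ admissible}\big\}.\tag{3}$$

The admissible set is closed, so the minimum is attained. In Section 3.4 we check that $(1,1)$ and $(1.3,1/2)$ are admissible. Hence a minimizer has $\lambda\le1.3$ and $\kappa\le1$, and

$$D+\sqrt2\,s\le\Gamma(D,s)\le\min\{D+2s,\ 1.3D+\sqrt2\,s\}.\tag{4}$$

**Theorem 1.** *Along every regular sequence, $R\ge(1-o(1))\,\Gamma(D,s)$.*

For vectors there is a further obstruction, however small the variance is.

**Theorem 2.** *Let $0<\eta\le1/2$, $n\ge8/\eta$ and $\delta\le\eta^2/10$. For all $\sigma,D>0$,*

$$R^{\rm vec}\ge\frac{2-\eta}{1+2\eta}\,D.$$

Both theorems concern guarantees that hold for all classes, or all norms. The hard instances depend on $n$, and a particular class may be easier.

## 3 The estimators

Throughout, set

$$\tau=\sqrt{\log(2/\delta)/n},\qquad \bar D=\Big(1+\frac1{2\sqrt n}\Big)D.$$

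**Function classes.** For $\kappa\ge1/2$, let $\psi_\kappa$ be the continuous odd function that equals $-\log(1-z+\kappa z^2)$ on $[0,1/(2\kappa)]$ and is constant on $[1/(2\kappa),\infty)$. It is nondecreasing. It is also 1-Lipschitz, because $1-2\kappa z\le1-z+\kappa z^2$ for $z\ge0$. Given $\theta>0$, let $\hat m(f)$ be the smallest solution $t$ of

$$\sum_{i=1}^n\psi_\kappa\big(\theta(f(X_i)-t)\big)=0.\tag{5}$$

For $\kappa=1/2$, this is the estimator of Catoni (2012) with his narrowest influence function.

**Vectors.** Let $\phi$ be the Huber function equal to $z^2/6$ for $|z|\le3$ and to $|z|-3/2$ otherwise. Put $r=(2\bar D+4\sigma\tau)/(1-2\tau)$.

> **Algorithm 1** (KL reweighting). Input: the norm, $\sigma$, $D$, $\delta$.
>
> 1. Compute $\hat m$ as in Theorem 3(a) below, with $\lambda=\kappa=1$. Let $\hat\mu_0$ minimize $\sup_{f\in\mathcal F}|f(x)-\hat m(f)|$ over $x\in\mathcal X$.
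> 2. Put $\theta=\sqrt2\,\tau/(\sigma+r)$ and $Y_i=\theta(X_i-\hat\mu_0)$. Let $w\in(0,\infty)^n$ minimize
> $$\sum_{i=1}^n(w_i-1-\log w_i)+\sup_{\|f\|_*\le1}\sum_{i=1}^nw_i\,\phi(f(Y_i)).\tag{6}$$
> 3. Return $\hat\mu=\hat\mu_0+\frac1n\sum_iw_i(X_i-\hat\mu_0)$.

The first term of (6) is the divergence from the sample to its reweighting, in the direction used by $\mathrm{KL}_{\inf}$ and by empirical likelihood (Owen, 2001). The second penalizes the largest truncated second moment. Down-weighting around a pilot estimate is also the principle of Lee and Valiant (2022a).

### 3.1 Main results

**Theorem 3.** *(a) Let $(\lambda,\kappa)$ be admissible and $2\sqrt\kappa\,\tau<1$. Set*

$$\rho=\frac{\lambda\bar D+2\sqrt\kappa\,\sigma\tau}{1-2\sqrt\kappa\,\tau},\qquad\theta=\frac{\tau}{\sqrt\kappa\,(\sigma+\rho)}.$$

*For every $\mathcal F$ and every $P\in\mathcal L(\sigma,D)$, the estimator (5) satisfies $\sup_f|\hat m(f)-Pf|\le\rho$ with probability at least $1-\delta$.*

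*(b) Replace the variance bound by $\sup_fP|f-Pf|^{1+\epsilon}\le v^{1+\epsilon}$, where $0<\epsilon\le1$. Suppose $\tau_\epsilon:=\tau^{2\epsilon/(1+\epsilon)}<1/2$. Then the same conclusion holds with*

$$\kappa=1,\qquad\rho=\frac{\bar D+2v\tau_\epsilon}{1-2\tau_\epsilon},\qquad\theta=\frac{\tau^{2/(1+\epsilon)}}{v+\rho}.$$

Part (b) covers the centred version of the moment class of Agrawal et al. (2021). The leading coefficient of $D$ remains one even when variances are infinite.

Applying part (a) to the minimizer in (3) matches Theorem 1.

**Corollary 4.** *Along every regular sequence, $R=(1+o(1))\,\Gamma(D,s)$.*

**Theorem 5.** *There is a universal constant $C$ such that the following hold for every finite-dimensional normed space, every $P\in\mathcal L(\sigma,D)$ and every $\tau\le1/4$.*

*(a) With probability at least $1-\delta$,*
$$\|\hat\mu_0-\mu\|\le r\le(1+C\tau)(2D+4\sigma\tau).$$

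*(b) With probability at least $1-2\delta$,*
$$\|\hat\mu-\mu\|\le(1+C\tau)\big(15D+\sqrt2\,\sigma\tau\big).$$

Theorem 2 and the scalar Gaussian lower bound (Appendix B.2) show that each part is sharp in its regime.

**Corollary 6.** *Along every regular sequence, $R^{\rm vec}=(\sqrt2+o(1))\,s$ if $D=o(s)$, and $R^{\rm vec}=(2+o(1))\,D$ if $s=o(D)$.*

### 3.2 The question of Gupta, Hopkins and Price (2024)

In Euclidean $\mathbb R^d$, combining optimal directional estimates by a smallest enclosing ball gives a bound that loses the Jung factor $\sqrt{2d/(d+1)}$. Gupta et al. (2024) reduced this loss by a small constant factor when $d\ll\log(1/\delta)\ll n$, and asked whether the Gaussian error can be matched. Since one may take $D=\sigma\sqrt{d/n}$, Theorem 5(b) shows that it can. The conclusion does not depend on Euclidean geometry: it holds in every norm once $D=o(s)$.

In the opposite regime the geometry matters. Lee and Valiant (2022b) attain the Gaussian error in Euclidean space when $d\gg\log^2(1/\delta)$. Theorem 2 rules out an extension to all norms. An optimal factor of two also occurs in the different problem of hypothesis selection (Bousquet et al., 2019).

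### 3.3 Error analysis

Let $N$ be Poisson with mean $n$, independent of the samples. For a countable family $\mathcal G$ of integrable functions, define its *width*

$$W(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big\{\sum_{i\le N}g(X_i)-nPg\Big\}.$$

Width is subadditive under sums of families, and it is unchanged by adding convex combinations. Define

$$\xi(x)=x\quad(x\ge0),\qquad\xi(x)=\log(1+x)\quad(-1<x<0).$$

The following is our main tool.

**Proposition 7.** *Let $\mathcal H$ be a countable family of integrable functions with values in $[-3/4,\infty)$. Let the thresholds $u_h$ satisfy $Ph+\gamma\le u_h\le U$ for all $h$, where $U\ge0$. Then*

$$\mathbb P\big(\exists h\in\mathcal H:\ P_n\log(1+h)\ge u_h\big)\le2\exp\big(-n\gamma+U\sqrt n+W(\xi\circ\mathcal H)\big).$$

Bounding the width by symmetrization would lose constant factors. For monotone maps this can be avoided.

**Lemma 8.** *(a) If $\varphi$ is nondecreasing and $\lambda$-Lipschitz on an interval containing the values of $\mathcal G$, then $W(\varphi\circ\mathcal G)\le\lambda W(\mathcal G)$.*

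*(b) If $\mathbb E\sup_f|P_nf-Pf|\le D$, then $\{\pm(f-Pf):f\in\mathcal F\}$ has width at most $n\bar D$. Adding one fixed constant to all members leaves the width unchanged. Allowing all added constants in $[-r,r]$ increases it by at most $r\sqrt n$.*

Both results are proved in Appendix A.

#### 3.3.1 Proof of Theorem 3

Let $\mathcal G=\{\theta(\pm(f-Pf)-\rho):f\in\mathcal F\}$. Since $\psi_\kappa$ is odd and nondecreasing, an error larger than $\rho$ implies that $P_n\psi_\kappa(g)\ge0$ for some $g\in\mathcal G$.

Define $h(z)=H(z)$ for $z\ge0$ and $h(z)=e^{\psi_\kappa(z)}-1$ for $z<0$. This function has three properties.

- We have $\psi_\kappa\le\log(1+h)$. On $[0,1/(2\kappa)]$ this is (2), and it persists to the right because $H$ increases. For $z<0$ it is an equality.
- We have $-1/2\le h(z)\le z+\kappa z^2$. Indeed, $h$ equals this quadratic on $[-1/(2\kappa),0]$, and equals its minimum to the left.
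- The map $\xi\circ h$ equals $H$ on the positive axis and $\psi_\kappa$ on the negative axis. It is therefore nondecreasing and $\lambda$-Lipschitz.

The second property gives $Ph(g)\le-\theta\rho+\kappa\theta^2(\sigma^2+\rho^2)$ for $g\in\mathcal G$. The third, with Lemma 8, gives $W(\xi\circ h\circ\mathcal G)\le\lambda\theta n\bar D$. Apply Proposition 7 to $h\circ\mathcal G$, with all thresholds zero and $U=0$. The failure probability is at most

$$2\exp\big(-n\theta(\rho-\lambda\bar D)+n\kappa\theta^2(\sigma^2+\rho^2)\big).\tag{7}$$

Our choices give $\theta(\rho-\lambda\bar D)=2\tau^2$ and $\kappa\theta^2(\sigma^2+\rho^2)\le\tau^2$. So (7) is at most $2e^{-n\tau^2}=\delta$, proving (a).

For (b), take $\lambda=\kappa=1$. Then $h(z)-z\le\min\{z^2,|z|\}\le|z|^{1+\epsilon}$. By Minkowski's inequality,

$$Ph(g)\le-\theta\rho+\big(\theta(v+\rho)\big)^{1+\epsilon}=-\theta\rho+\tau^2.$$

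Since $\theta(\rho-\bar D)=2\tau^2$, the same argument applies. ∎

The bound (7) holds for every $\theta,\rho>0$. In particular, the choice $\theta=\tau/(\sqrt\kappa\,\sigma)$ does not use $D$. It gives error $(1+o(1))(\lambda D+2\sqrt\kappa\,\sigma\tau)$ whenever $\tau\to0$ and $\tau D=o(\sigma)$.

#### 3.3.2 Proof of Theorem 5

By Theorem 3, with probability at least $1-\delta$ the objective in step 1 is at most $r/2$ at $x=\mu$. It is then at most $r/2$ at $\hat\mu_0$, so $\|\hat\mu_0-\mu\|\le r$. Since $n^{-1/2}=O(\tau)$, this proves (a). Using the minimizer of (3) in step 1 instead gives error $(2+o(1))\Gamma(D,s)$ along regular sequences.

**The weights.** Let $\mathcal Q\subset[0,\infty)^n$ be the convex hull of the vectors $(\phi(f(Y_i)))_i$ with $\|f\|_*\le1$. This set is compact. The objective (6) is strictly convex and diverges at the boundary of its domain and at infinity, so it has a unique minimizer. By the subgradient condition, there is $q\in\mathcal Q$ with

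$$w_i=\frac1{1+q_i},\qquad\sum_iw_i\phi(f(Y_i))\le\sum_iw_iq_i\quad\text{whenever }\|f\|_*\le1.\tag{8}$$

**A pointwise bound.** Put $\chi(z)=\max\{e^{z-\phi(z)}-1,\,-3/4\}$. This function is nondecreasing and is constant on each side of $[-3,3]$. Its slope is at most

$$\max_z\,(1-z/3)\,e^{z-z^2/6}=e/\sqrt3<1.6.$$

We use the inequality $z-z^2/6\le\log(1+z+z^2/3)$ of Delyon (2009). It holds because the difference of the two sides vanishes at zero and has derivative $z^3/(9+9z+3z^2)$. It gives $\chi(z)\le z+z^2/3$ on $[-3,3]$, and hence everywhere.

Fix $f$ and write $z_i=f(Y_i)$. Concavity of the logarithm gives

$$w_i(z_i-\phi(z_i))\le\log(1+w_i\chi(z_i)),\qquad w_iq_i=1-w_i\le\log(1/w_i).$$

Adding these and using (8),

$$n\theta f(\hat\mu-\hat\mu_0)=\sum_iw_iz_i\le\sum_iw_i\big(z_i-\phi(z_i)+q_i\big)\le\sum_i\log\big(1+\chi(z_i)+q_i\big).\tag{9}$$

**Uniform control.** Consider the deterministic families

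$$\mathcal G=\{\theta(f-Pf+t):\|f\|_*\le1,\ |t|\le r\},\qquad
\mathcal H=\{\chi\circ g+q:\ g\in\mathcal G,\ q\in\operatorname{conv}(\phi\circ\mathcal G)\}.$$

Assign to $h=\chi\circ g+q$ the threshold $u_h=Pg+\theta\rho$, with $\rho>0$ chosen below.

Suppose that $\|\hat\mu_0-\mu\|\le r$ and $\|\hat\mu-\mu\|>\rho$. Every function $x\mapsto\theta f(x-\hat\mu_0)$ with $\|f\|_*\le1$ then belongs to $\mathcal G$. Taking $f$ with $f(\hat\mu-\mu)>\rho$ in (9) gives $P_n\log(1+h)>u_h$ for some $h\in\mathcal H$. The inequality is strict, so we may restrict the functionals, shifts and mixture weights to countable dense sets.

Since $\chi(z)\le z+z^2/3$ and $\phi(z)\le z^2/6$,

$$Ph\le Pg+\big(\tfrac13+\tfrac16\big)\theta^2(\sigma^2+r^2)\le Pg+\tau^2.$$

Thus Proposition 7 applies with $\gamma=\theta\rho-\tau^2$ and $U=\theta(r+\rho)$.

The map $\xi$ is nondecreasing and 4-Lipschitz on $[-3/4,\infty)$. Also $\phi(z)=\phi(z_+)+\phi((-z)_+)$, where $z\mapsto\phi(z_+)$ is nondecreasing and 1-Lipschitz. As $\mathcal G=-\mathcal G$, Lemma 8 yields

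$$W(\xi\circ\mathcal H)\le4(1.6+2)\,W(\mathcal G)\le15\,\theta\,(n\bar D+r\sqrt n).$$

Now choose

$$\rho=\frac{15\bar D+\sqrt2\,\tau(\sigma+r)+16r/\sqrt n}{1-1/\sqrt n}.$$

The exponent in Proposition 7 is then at most $-n\tau^2$. Including the event that the pilot fails, the total failure probability is at most $2\delta$. Finally, $r=O(D+\sigma\tau)$ and $n^{-1/2}=O(\tau)$, so $\rho\le(1+C\tau)(15D+\sqrt2\,\sigma\tau)$. ∎

### 3.4 Comparison with the Gaussian bound

The pair $(1,1)$ is admissible because $(1+z)(1-z+z^2)=1+z^3$.

For $\kappa\ge1/2$, put $V(z)=1/(1-z+\kappa z^2)$. Direct calculation gives $V(z)\le1+z+\kappa z^2$ and, wherever $V\ge1$,

$$(V')^2=V^4\big(1-4\kappa(1-1/V)\big)\le V^3(2-V).\tag{10}$$

The right side is at most $27/16<1.3^2$. On the positive axis, $V$ decreases wherever $V<1$. Hence $V(z)\le V(u)+1.3(z-u)$ for $0\le u\le z$, and $(1.3,1/2)$ is admissible.

The pair $(1.11,0.6)$ is admissible too. For $z\le11/120$ we have $H(z)=z+\kappa z^2$, and (2) holds. Beyond that point, (2) follows from

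$$0.666z^3-0.5131z^2+0.115z-0.0051>0.$$

This cubic is positive at $11/120$ and at its local minimum near $0.348$. Since $2\sqrt{0.6}<1.11\sqrt2$, we obtain $\Gamma(D,s)\le1.11(D+\sqrt2\,s)$.

The Gaussian pair $(1,1/2)$ is not admissible, because $(1+z)(1-z+z^2/2)<1$ on $(0,1)$. So $\Gamma(D,s)>D+\sqrt2\,s$. By Theorem 1, no estimator attains (1) for all classes when $D\asymp s$. Numerically, the largest ratio is about $1.10$, reached near $D=1.44s$.

For comparison, Bousquet's (2002) inequality for the empirical mean requires $|f-Pf|\le b$ and gives

$$D+\sqrt{2(\sigma^2+2bD)\log(1/\delta)/n}+b\log(1/\delta)/(3n).$$

Theorem 3 involves no bound $b$.

### 3.5 Computational cost

Each value $\hat m(f)$ is found by bisection, at cost $O(n)$ per step, without reference to the other functions. Steps 1 and 2 of Algorithm 1 are convex programs. If the norm is a maximum of finitely many linear functionals, those functionals suffice and both programs are explicit. For a general norm, evaluating the objectives requires optimization over the dual ball, and we do not claim polynomial running time.

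## 4 Conclusion

For arbitrary function classes with bounded variances, the best first-order guarantee in terms of $D$ and $s$ is $\Gamma(D,s)$. For arbitrary norms, the optimal constants in the two extreme regimes are $\sqrt2$ and $2$. Three questions remain.

- We have not determined $R^{\rm vec}$ when $D\asymp s$. The constant 15 in Theorem 5 was not optimized.
- Our estimators use a known moment bound. It is open whether $\Gamma$ can be attained without it.
- Proposition 7 concerns a fixed sample size. A time-uniform version would allow its use in bandit algorithms with large policy classes.

## Appendix A. Results related to the deviation inequality

### A.1 Towards proving Proposition 7

The next lemma is a Poisson counterpart of the Gaussian inequality of Vitale (1996). It is close in spirit to the infimum-convolution inequalities of Samson (2007).

**Lemma 9.** *For $\mathcal H$ as in Proposition 7,*

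$$\log\mathbb E\exp\sup_{h\in\mathcal H}\Big\{\sum_{i\le N}\log(1+h(X_i))-nPh\Big\}\le W(\xi\circ\mathcal H).$$

*Proof.* By monotone convergence we may take $\mathcal H$ finite. Approximate its members, almost surely and in $L^1(P)$, by conditional expectations on finite partitions. The right side converges and Fatou's lemma applies on the left, so we may also take $\mathcal X$ finite.

Write $e^u-1=a(u)+b(u)$, where

$$a(u)=\xi(e^u-1),\qquad b(u)=(e^u-1-u)\mathbf 1\{u<0\}.$$

The function $b$ is convex and nonincreasing. The function $a(u)-u$ is convex and nondecreasing. We apply these functions to vectors coordinatewise.

Let $G:\mathbb R^{\mathcal H}\to\mathbb R$ be convex and differentiable, with every gradient a probability vector. For vectors $v,\ell$, put

$$\Delta=G(v+\ell)-G(v),\qquad p=\nabla G(v),\qquad p'=\nabla G(v+\ell).$$

Convexity gives $p\cdot\ell\le\Delta\le p'\cdot\ell$. By monotonicity and Jensen's inequality,

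$$b(\Delta)\le p\cdot b(\ell),\qquad a(\Delta)-\Delta\le p'\cdot(a(\ell)-\ell)\le G(v+a(\ell))-G(v+\ell).$$

Adding these gives

$$e^\Delta-1\le G(v+a(\ell))-G(v)+\nabla G(v)\cdot b(\ell).\tag{11}$$

We now interpolate. Let $\ell(x)=(\log(1+h(x)))_{h\in\mathcal H}$, and let $A(x)=a(\ell(x))$ and $B(x)=b(\ell(x))$. Thus $A=(\xi\circ h)_h$ and $A+B=(h)_h$. Let $\Pi_t$ be a Poisson process of intensity $tP$, and write $\Pi_tg$ for the sum of $g$ over its points. For $\beta>0$ let $S(v)=\beta^{-1}\log\sum_he^{\beta v_h}$. For $0\le t\le n$, define

$$G_t(v)=\mathbb E\,S\big(v+\Pi_{n-t}A-(n-t)PA\big),\qquad Z_t=\Pi_t\ell-tP(A+B).$$

Each $G_t$ satisfies the assumptions of (11).

For any $F$ of at most exponential growth in the counts,

$$\frac d{dt}\mathbb EF(\Pi_t)=\sum_xP(x)\,\mathbb E\big[F(\Pi_t+\delta_x)-F(\Pi_t)\big].$$

Applying this both inside $G_t$ and to $Z_t$, we find that the derivative of $\mathbb Ee^{G_t(Z_t)}$ equals

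$$\mathbb E\,e^{G_t(Z_t)}\sum_xP(x)\Big[e^{G_t(Z_t+\ell(x))-G_t(Z_t)}-1-G_t(Z_t+A(x))+G_t(Z_t)-\nabla G_t(Z_t)\cdot B(x)\Big].$$

By (11), this is nonpositive. Hence $\mathbb Ee^{S(Z_n)}\le e^{G_0(0)}$. As $\beta\to\infty$, $S$ converges uniformly to the maximum coordinate, which proves the lemma. ∎

### A.2 Proof of Proposition 7

Let $E$ be the event in question, and put

$$M_k=\sup_h\Big\{\sum_{i\le k}\log(1+h(X_i))-nPh\Big\}.$$

The event $E$ is invariant under permutations of the first $n$ samples. For $k\le n$, averaging over these permutations and using Jensen's inequality gives

$$\mathbb Ee^{M_k}\ge\mathbb E\Big[\mathbf 1_E\exp\sup_h\{kP_n\log(1+h)-nPh\}\Big]\ge\mathbb P(E)\,e^{n\gamma-(n-k)U}.$$

A Poisson variable with integer mean $n$ has median $n$. So $\mathbb P(N\le n)\ge1/2$, and

$$\mathbb E[n-N\mid N\le n]\le2\,\mathbb E(n-N)_+=\mathbb E|N-n|\le\sqrt n.$$

A second use of Jensen's inequality yields $\mathbb Ee^{M_N}\ge\frac12\mathbb P(E)\,e^{n\gamma-U\sqrt n}$. Lemma 9 completes the proof. ∎

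### A.3 Proof of Lemma 8

(a) We adapt the contraction argument of Ledoux and Talagrand (1991). As in Lemma 9, we may take $\mathcal G$ and $\mathcal X$ finite. Then $W(\mathcal G)=\mathbb E\max_g\sum_x\zeta_xg(x)$, where the $\zeta_x$ are independent centred Poisson variables. Replacing one coordinate at a time, it suffices to prove

$$\mathbb E\max_g\{c_g+\zeta\varphi(z_g)\}\le\mathbb E\max_g\{c_g+\zeta\lambda z_g\}$$

for constants $c_g,z_g$ and a centred variable $\zeta$.

Every centred law is a mixture of centred laws on at most two points. So let $\zeta$ equal $m/p$ with probability $p$ and $-m/(1-p)$ otherwise, where $m\ge0$. Label the corresponding maximizers on the left by 1 and 2. The left side equals

$$pc_1+(1-p)c_2+m\big(\varphi(z_1)-\varphi(z_2)\big).$$

If $z_1\ge z_2$, bound the last difference by $\lambda(z_1-z_2)$ and use the same two indices on the right. If $z_1<z_2$, monotonicity bounds the expression by $\max_gc_g$. This is at most the right side, by Jensen's inequality.

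(b) Let $d_k=\mathbb E\sup_f|\sum_{i\le k}(f(X_i)-Pf)|$. Jensen's inequality shows that $d_k$ is nondecreasing. Averaging over leave-one-out samples shows that $d_k/k$ is nonincreasing. Hence the width satisfies

$$\mathbb Ed_N\le d_n\,\mathbb E\max\{1,N/n\}\le n\bar D.$$

An added constant $t$ contributes $t(N-n)$. This has mean zero, and its supremum over $|t|\le r$ has mean at most $r\sqrt n$. ∎

## Appendix B. Proofs of the lower bounds

The main constructions share one device, which combines one-time pads with the number-on-the-forehead model of Chandra et al. (1983).

Take a finite set of *sites* and a family $\mathcal T$ of sets of $n$ sites. A *key* $K=(K_T)_{T\in\mathcal T}$ assigns a symbol to each $T$. Under $P_K$, we draw a site $\omega$ from a law that may depend on $K$, and observe

$$X=\big(\omega,\ (K_T)_{T\not\ni\omega}\big).$$

Write $K_{-T}$ for the key with coordinate $T$ removed. We use two facts.

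- **Hiding.** If the $n$ sampled sites form the set $T\in\mathcal T$, the sample displays $K_{-T}$ but not $K_T$.
- **Checking.** Let $J$ be a candidate value of $K_{-T}$. Say that $X$ *agrees with* $J$ if all its displayed coordinates other than $T$ match $J$. If $K_{-T}=J$, every observation agrees. Otherwise $K$ and $J$ differ at some $T'\ne T$, and only observations with site in $T'$ can agree.

Each construction has a size parameter $M$, which we send to infinity with $n$ fixed. Every site has probability at most $1/M$, and the functions are bounded uniformly in $M$. Thus repeated sites have vanishing probability. Also, changing a function on $2n$ sites has a vanishing effect on its moments, uniformly over functions and keys.

### B.1 A dual description of $\Gamma$

**Lemma 10.** *Let $d>0$ and $0<\rho<\Gamma(d,1)$. There are finitely many quadruples $(a_k,g_k,y_k,u_k)$, with $a_k>0$, $0.54\le g_k\le1$ and $0\le u_k\le y_k$, such that*

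$$\begin{aligned}
&\sum_ka_k(y_k-g_k^2u_k)>\rho,&\qquad&\sum_ka_k(y_k^2+g_k^2u_k^2)<1,\\
&\sum_ka_k(1-g_k)^2<1,&&\sum_ka_kg_k^2(y_k-u_k)<d.
\end{aligned}\tag{12}$$

*Proof.* Suppose not. Consider the convex cone generated by the vectors

$$\big(y-g^2u,\ \ y^2+g^2u^2,\ \ (1-g)^2,\ \ g^2(y-u)\big),\qquad 0.54\le g\le1,\quad0\le u\le y.$$

It misses the open convex set $\{x_1>\rho,\ x_2<1,\ x_3<1,\ x_4<d\}$. Separation gives nonnegative $c,A,B,\lambda$, not all zero, with $c\rho\ge A+B+\lambda d$ and

$$c(y-g^2u)\le A(y^2+g^2u^2)+B(1-g)^2+\lambda g^2(y-u)$$

for all such $g,y,u$. The first inequality forces $c>0$, so take $c=1$. Letting $u=y\to0$ with $g<1$ shows that $B>0$.

Set $\kappa=AB$, rescale $y$ and $u$ by $B$, and minimize over $u$. We obtain

$$1-z+\kappa z^2+g^2(1+H(z))\ge2g\qquad(z\ge0,\ \ 0.54\le g\le1).$$

The choice $g=1/(1+H(z))$ proves (2) wherever $1+H(z)\le1/0.54$. Near zero, the bounds $H(z)\le\lambda z$ and $H(z)\le z+\kappa z^2$ then force $\lambda\ge1$ and $\kappa\ge1/2$.

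At any point where (2) fails, the function $V$ of Section 3.4 satisfies $V>1+H>1/0.54$. There, (10) gives $(V')^2<0.95$, whereas $H'\ge1$. So $V-1-H$ decreases wherever it is positive. Since it starts at zero, it is never positive.

Thus $(\lambda,\kappa)$ is admissible, and

$$\rho\ge A+B+\lambda d\ge2\sqrt\kappa+\lambda d\ge\Gamma(d,1),$$

a contradiction. ∎

### B.2 Proof of Theorem 1

Normalize $\sigma=1$ and write $L=\log(1/\delta)$, so that $s^2=L/n$. Passing to subsequences, assume that $D/s\to d\in[0,\infty]$.

**The case $d=0$.** Use the single function $f(x)=x$ and the two laws $\mathcal N(\pm m,1)$, where $m=(1-\eta)\sqrt2\,s$ and $\eta\in(0,1)$ is fixed. Both laws are allowed because $D\ge1/\sqrt n$. Under one of them, any estimator errs by at least $m$ with probability at least $\mathbb P(\mathcal N(0,1)>m\sqrt n)$. This eventually exceeds $\delta$. Let $\eta\to0$ and use (4).

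**The case $d=\infty$.** Take $M$ equally likely sites, let $\mathcal T$ contain all sets of $n$ sites, and let $K_T\in\{\pm1\}$. Define $f_T=0$ on $T$ and $f_T=DK_T$ elsewhere. Then $|P_nf_T-P_Kf_T|\le D$ always, and the variances vanish as $M\to\infty$.

Draw $K$ uniformly. If the sampled sites form $T$, the sign of $P_Kf_T=DK_T(1-n/M)$ is uniform given the sample. Hence $R\ge D$ for $\delta<1/2$, and (4) applies.

**The case $0<d<\infty$.** Fix $0<\rho<\Gamma(d,1)$ and take the quadruples of Lemma 10. Put

$$e_k=y_k-u_k,\qquad c_k=g_k^2(1-g_k),\qquad N_k=\lfloor a_kg_kL\rfloor.$$

*The distributions.* A site consists of a *mark* and an independent uniform index in $\{1,\dots,M\}$. The marks are $0$ and the pairs $(k,b)$ with $b=\pm1$. The family $\mathcal T$ consists of all sets of $n$ sites with exactly $N_k$ sites of each mark $(k,b)$.

Let $K_T\in\{\pm1\}$ and $b_K=\prod_TK_T$. Under $P_K$, the mark $(k,b_K)$ has probability $a_ks^2$, and the mark $(k,-b_K)$ has probability $a_kg_k^2s^2$. The mark $0$ takes the remaining probability. All this is well defined once $L/n$ is small.

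*The functions.* There is one function $f_{T,J}$ for each $T\in\mathcal T$ and each candidate $J$ for $K_{-T}$. It vanishes on the mark $0$. An observation with site outside $T$ displays $K_T$, and so determines

$$b^*=K_T\prod_{T'\ne T}J_{T'}.$$

On the mark $(k,b)$, define $f_{T,J}$ to be $b/s$ times the following entry.

| | $b=b^*$ | $b=-b^*$ |
|---|---|---|
| Site in $T$ | $y_k$ | $y_k$ |
| Site outside $T$, agrees with $J$ | $y_k$ | $y_k-e_k$ |
| Site outside $T$, disagrees with $J$ | $y_k-c_ke_k$ | $y_k-g_ke_k$ |

The first row does not depend on $b^*$, so this is a function of the observation.

Fix $K$ and $f=f_{T,J}$. Let $v$ be the function of the mark alone given by the second row if $K_{-T}=J$, and by the third row otherwise. By checking, $f=v$ outside at most $2n$ sites. As $(T,J)$ varies, only four functions $v$ occur.

*The variance bound.* If $K_{-T}=J$, then $b^*=b_K$, and

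$$P_Kv^2=\sum_ka_k(y_k^2+g_k^2u_k^2)<1.$$

For the third row, suppress the index $k$. If $b^*=b_K$, the coefficient of $a$ changes by

$$(y-ce)^2+g^2(y-ge)^2-y^2-g^2(y-e)^2=ce^2(c-1-g)\le0.$$

If $b^*=-b_K$, the weights $1$ and $g^2$ are exchanged. This can only reduce the sum, since $0\le y-ge\le y-ce$. So all variances are below one for large $M$.

*The bound on the expected supremum.* The four functions $v$ together contribute at most $4/\sqrt n=o(s)$. Also $P_K(f-v)$ vanishes as $M\to\infty$. It remains to bound $|P_n(f-v)|$ when the sampled sites are distinct.

Let $n_{k,b}$ count the samples with mark $(k,b)$, and put $Z=b^*ns\,P_n(f-v)$. If $K_{-T}=J$, the table gives

$$-\sum_ke_k\,n_{k,-b_K}\le Z\le0.$$

Otherwise, all agreeing sites lie in a single $T'\in\mathcal T$, and the table gives

$$-\sum_ke_kg_kN_k\le Z\le\sum_ke_k\Big[c_k\,n_{k,b^*}+(1-g_k)\min\{N_k,\,n_{k,-b^*}\}\Big].$$

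These bounds depend on $(T,J)$ only through $b^*$. Replacing each count by its mean changes them by $O(\sqrt L)$ in expected absolute value. After this replacement, both lower bounds are at least $-L\sum_ka_kg_k^2e_k$. The bracket in the upper bound is at most

$$aL\cdot2g^2(1-g)\quad\text{if }b^*=b_K,\qquad\qquad aL\big[g^4(1-g)+g(1-g)\big]\quad\text{if }b^*=-b_K.$$

Both are at most $aLg^2$. The first needs $g\ge1/2$. The second needs $g^3(1-g)\le2g-1$. This holds at $g=0.54$, and it persists for larger $g$ because the left side has slope at most $1/4$.

Since $L/(ns)=s$, we conclude from (12) that eventually, for large $M$,

$$\mathbb E\sup_f|P_nf-P_Kf|\le s\Big(\sum_ka_kg_k^2e_k+o(1)\Big)<D.$$

Thus every $P_K$ belongs to $\mathcal L(1,D)$.

*The error probability.* Let $m=2\sum_kN_k=O(L)$. Under any key, the probability that $n_{k,b}=N_k$ for all $k,b$ is

$$\frac{n!}{(n-m)!}\ \prod_k\frac{(a_kg_ks^2)^{2N_k}}{(N_k!)^2}\ \Big(1-s^2\sum_ka_k(1+g_k^2)\Big)^{n-m}.$$

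Since $L\to\infty$ and $L/n\to0$, Stirling's formula shows that this equals

$$\exp\Big(-L\sum_ka_k(1-g_k)^2+o(L)\Big).$$

By (12), the sampled sites therefore form a member of $\mathcal T$ with probability greater than $2\delta$, eventually and for large $M$.

Draw $K$ uniformly, and suppose that the sampled sites form $T\in\mathcal T$. The sample displays $J=K_{-T}$. The two values of $K_T$ give it equal likelihood, because $T$ contains equally many marks of each sign. So $b_K$ is uniform given the sample. As $M\to\infty$,

$$P_Kf_{T,J}\to b_K\,s\sum_ka_k(y_k-g_k^2u_k).$$

By (12), the two possible means are more than $2\rho s$ apart. Averaged over $K$, any estimator therefore errs by more than $\rho s$ with probability greater than $\delta$. Hence $R\ge\rho s$ eventually. Let $\rho\uparrow\Gamma(d,1)$, and use the homogeneity and continuity of $\Gamma$. ∎

### B.3 Proof of Theorem 2

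By scaling, take $D=1+2\eta$.

*The distributions.* The sites are the pairs $(j,b)\in\{1,\dots,M\}\times\mathbb F_2$. Let $\mathcal T$ consist of the sets of $n$ sites with distinct indices $j$. The symbol $K_T$ is any vector in $\mathbb F_2^M$ supported on the indices of $T$.

Call $(j,b)$ *common* if $b=(\sum_TK_T)_j$, and *rare* otherwise. Under $P_K$, draw $j$ uniformly. Then choose its rare site with probability $\eta/n$ and its common site otherwise.

*The functions.* Fix $T=\{\omega_1,\dots,\omega_n\}$ and a candidate $J$ for $K_{-T}$. Let $t_i$ be the unique value of $K_T$ for which the key $(t_i,J)$ makes $\omega_i$ the only rare site in $T$. These $n$ values are distinct. Put

$$\alpha_i=\mathbf 1\{K_T=t_i\}-\tfrac1n\mathbf 1\big\{K_T\in\{t_1,\dots,t_n\}\big\},$$

and define

$$f_{T,J,i}(X)=\begin{cases}n\mathbf 1\{\omega=\omega_i\}-1,&\omega\in T,\\-2\alpha_i,&\omega\notin T\text{ and }X\text{ agrees with }J,\\-\alpha_i,&\text{otherwise.}\end{cases}$$

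Then $\sum_if_{T,J,i}=0$ identically.

*The normed space.* Take the vectors $x=(x_{T,J,i})$ satisfying $\sum_ix_{T,J,i}=0$ for every $(T,J)$, with the maximum norm. The random vector is $(f_{T,J,i}(X))$. The dual unit ball is the convex hull of the signed coordinates, so it suffices to check the assumptions on the coordinates. We let the estimator see $X$ itself, which can only help it.

*The assumptions.* Fix $K$ and $f=f_{T,J,i}$. Let $v=-2\alpha_i$ if $K_{-T}=J$, and $v=-\alpha_i$ otherwise. By checking, $f$ equals the constant $v$ outside at most $2n$ sites. So $P_Kf\to v$ and $\operatorname{Var}(f)\to0$ as $M\to\infty$, uniformly.

When the sampled sites are distinct, there are three cases.

1. Suppose $K_T\ne t_i$. Then $0\le v\le2/n$. The function takes the value $n-1$ at most once, and otherwise lies in $[-1,2/n]$. Thus $|P_nf-v|\le1+2/n$.
2. Suppose $K_T=t_i$ and $K_{-T}\ne J$. Then $f-v$ equals $n-1/n$ at $\omega_i$ and lies in $[-1,0]$ elsewhere. Thus $|P_nf-v|\le1$.
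3. Suppose $K=(t_i,J)$. Then $0\le f-v\le1+n\mathbf 1\{\omega=\omega_i\}$, and $\omega_i$ is rare. Thus $|P_nf-v|\le1+\mathbf 1\{\text{some sampled site is rare}\}$.

A rare site is sampled with probability at most $\eta$. The expected supremum is therefore at most $1+2/n+\eta+o(1)<D$. So every $P_K$ satisfies the assumptions for large $M$.

*The error probability.* Draw $K$ uniformly. Consider the event that the sampled indices are distinct and exactly one sampled site is rare. As $M\to\infty$, its probability tends to $\eta(1-\eta/n)^{n-1}\ge\eta/2$.

Condition on this event and on the sample, which determines $T$ and $J$. By hiding, the key is uniform on $(t_1,J),\dots,(t_n,J)$. Write $\hat\mu_i=\hat\mu_{T,J,i}$.

Under $(t_i,J)$, coordinate $(T,J,i)$ of the mean tends to $-2+2/n$, and each coordinate $(T,J,i')$ with $i'\ne i$ tends to $2/n$. Recall that $2/n\le\eta/4$. For large $M$, an error of at most $2-\eta$ under this key therefore forces

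$$\hat\mu_i\le-\eta/2,\qquad\hat\mu_{i'}\le2-\eta/2\quad\text{for all }i'.$$

Suppose the estimator achieves this error for a fraction $\pi>0$ of the $n$ keys. Since its coordinates sum to zero,

$$0=\frac1n\sum_i\hat\mu_i\le-\frac\eta2+2(1-\pi).$$

So it fails for at least a fraction $\eta/4$ of them. Averaged over $K$, its failure probability is at least $(1-o(1))\,\eta^2/8>\delta$. Hence $R^{\rm vec}\ge2-\eta$. ∎
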